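\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Se}{\mathsf{S}_\epsilon}
\newcommand{\OT}{\mathsf{OT}_\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Kantorovich--Rubinstein Theorem for Sinkhorn Alignment in Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alignment methods for Domain Generalization (DG) are often analyzed with a Wasserstein distance and then trained with the Sinkhorn divergence $\Se$. The Kantorovich--Rubinstein theorem says which expectations a Wasserstein distance controls. This paper answers the same question for $\Se$. For every continuous cost with a positive semidefinite Gibbs kernel, we identify a seminorm $[\phi]_\epsilon$ such that every bounded $\phi$ satisfies
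$|\int\phi\,d(\nu-\mu)|\le[\phi]_\epsilon\sqrt{\Se(\mu,\nu)}+\osc(\phi)\,\Se(\mu,\nu)/\epsilon$.
The leading coefficient is optimal for each individual $\phi$, and no constant depends on the dimension, the diameter or the distributions. For the quadratic cost we obtain the closed form
$[\phi]_\epsilon^2=\sup_z\sum_{n\ge1}(\epsilon/2)^{n-1}\|\nabla^n\phi(z)\|^2/n!$.
A random matrix construction shows that the second term cannot be absorbed into a constant multiple of the first. We also prove that a bounded function on $\R^d$ is controlled by some power of the quadratic Sinkhorn divergence if and only if it is a Gaussian smoothing of a bounded function, which excludes the logistic classifier. These results give a bound on the unseen domain risk in terms of the minibatch barycenter loss used in training, with an optimal leading coefficient.
\end{abstract}

\section{INTRODUCTION}

A classifier fitted to a few cameras, clinics or users is usually deployed on others. Domain Generalization (DG) asks how to limit the resulting loss of accuracy when the unseen domain supplies no training data. A common approach, which goes back to the bounds of \cite{bendavid}, learns a representation in which the domains have nearly the same distribution. Its justification is a duality statement: if two distributions are close in the chosen discrepancy, then the loss of the classifier has nearly the same mean under both. For Wasserstein distances, the functions with this property are the Lipschitz functions. For a maximum mean discrepancy, they are the elements of a reproducing kernel Hilbert space (RKHS), up to constants.

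Lyu, Nguyen, Ishwar, Scheutz and Aeron \cite{lyu} sought a risk bound whose terms are the ones that training minimizes. Their bound combines a reconstruction loss with a Wasserstein-2 barycenter loss. Their algorithm, however, replaces the Wasserstein distance by the Sinkhorn divergence \cite{genevay,feydy}, evaluated on minibatches at a fixed regularization $\epsilon$. Their theorem does not cover this substitution. To our knowledge, the duality statement needed to cover it has been missing.

We therefore ask which bounded functions have means that are controlled by the Sinkhorn divergence, and with what constant. The usual tools do not apply, because the divergence is not jointly convex and its square root violates the triangle inequality \cite{llmst}. The question nevertheless has an exact answer.

The paper makes three contributions.
\begin{enumerate}
\item \textit{A duality theorem for general costs}: We determine, for every bounded function, the exact first-order size of the worst change in its mean under a small Sinkhorn divergence. The matching upper bound is non-asymptotic and holds for all pairs of distributions (Theorem~\ref{thm:main}).
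\item \textit{An explicit answer for the quadratic cost}: We compute the optimal coefficient as a series of derivatives whose first term gives the Lipschitz constant (Theorem~\ref{thm:quad}). We characterize the functions that admit any power-law bound (Theorem~\ref{thm:holder}), and show that the remainder in Theorem~\ref{thm:main} cannot be removed (Theorem~\ref{thm:remainder}).
\item \textit{Consequences for DG}: We bound the unseen risk by the expected minibatch Sinkhorn barycenter loss (Corollary~\ref{cor:dg}). For a noise-free logistic classifier, we show that no power of this loss bounds the risk gap, even under the regularity assumed in \cite{lyu}.
\end{enumerate}

\section{Related Work}

Wasserstein risk bounds for domain adaptation appear in \cite{redko,shen}. The bound of \cite{lyu} allows arbitrary classifiers and instead requires regular feature densities, through an inequality of Polyanskiy and Wu \cite{pw}. We keep the reconstruction argument of \cite{lyu} and replace its alignment step.

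Feydy et al.\ \cite{feydy} proved that the Sinkhorn divergence is positive definite and metrizes weak convergence on compact spaces. This controls continuous functions, but without a rate. S\'ejourn\'e et al.\ \cite{sejourne} bound it from below by a kernel distance between \emph{reweighted} measures. The weights depend nonlinearly on the distributions, so that bound does not by itself compare the means of a fixed function. Comparisons with the Wasserstein distance \cite{chizat,feng} carry an additive error that persists when the divergence tends to zero. In the recent bound of Feng \cite{feng}, which needs only second moments, this error has order $\epsilon d$.

The closest work is that of Lavenant et al.\ \cite{llmst}, who compute the Hessian of the divergence at a fixed measure and build a Riemannian metric from it. The quadratic form in our seminorm is formally the dual of their Hessian. Their comparison of this metric with a kernel norm, sharpened in \cite{navas}, has constants that blow up as $\epsilon\to0$. Our results add a remainder that is uniform over all pairs of measures, a converse with no smoothness assumption, and the evaluation of the supremum over base measures.

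Several of our tools are known. Lemma~\ref{lem:var} combines \cite[Proposition 3]{feydy} with a reformulation used by Lavenant, Luckhardt and Schmitzer \cite{lls}. Lemma~\ref{lem:gauss} is a real-variable form of the Segal--Bargmann transform and the Newman--Shapiro identity \cite{bargmann,ns}. Theorem~\ref{thm:remainder} uses cycle statistics and a second moment calculation familiar from spin glasses and spiked matrices \cite{alr,pwbm}. We include proofs of these tools.

\section{THEORETICAL ANALYSIS AND PROPOSED METHOD}

The representation space $\Z$ is a metric space. Unless stated otherwise, measures on $\Z$ are finite, Borel and compactly supported. No constant below depends on the supports. Fix $\epsilon>0$ and a cost $c$ satisfying the following assumption.
\begin{itemize}
\item[\textbf{A1:}] The cost $c:\Z\times\Z\to[0,\infty)$ is continuous, symmetric and zero on the diagonal, and the kernel $k=e^{-c/\epsilon}$ is positive semidefinite.
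\end{itemize}
This covers $c(x,y)=\|x-y\|^p$ on $\R^d$ for $0<p\le2$. For probability measures $\mu,\nu$ with set of couplings $\Pi(\mu,\nu)$, define
\begin{align*}
\OT(\mu,\nu)&=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\epsilon\,\KL(\pi\|\mu\otimes\nu),\\
\Se(\mu,\nu)&=\OT(\mu,\nu)-\tfrac12\OT(\mu,\mu)-\tfrac12\OT(\nu,\nu).
\end{align*}
We use $\KL(\pi\|\gamma)=\int\log(d\pi/d\gamma)\,d\pi$ also when $\gamma$ does not have mass one.

Let $\HH$ be the RKHS of $k$. For signed measures $\eta,\sigma$, write
\[
k_\eta=\int k(x,\cdot)\,d\eta(x),\qquad
\gamma_{\eta,\sigma}(dx,dy)=k(x,y)\,\eta(dx)\sigma(dy),\qquad
\langle\eta,\sigma\rangle_k=\gamma_{\eta,\sigma}(\Z^2),
\]
and $k_x=k(x,\cdot)$. Then $\langle k_\eta,h\rangle_\HH=\int h\,d\eta$ for $h\in\HH$, and $\|k_\eta\|_\HH=\|\eta\|_k$. Throughout, $\phi:\Z\to\R$ is bounded and Borel, and $\osc(\phi)=\sup\phi-\inf\phi$. The object of study is the worst-case gap
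\[
\omega_\phi(\delta)=\sup\Big\{\Big|\int\phi\,d(\nu-\mu)\Big|:\ \Se(\mu,\nu)\le\delta\Big\}.
\]

\subsection{Duality for General Costs}

We begin by writing the divergence as a single minimum.

\begin{lemma}\label{lem:var}
Under A1,
\[
\Se(\mu,\nu)=\epsilon\min\big\{\KL(\pi\|\gamma_{\alpha,\beta}):\ \pi\in\Pi(\mu,\nu),\ \alpha,\beta\ge0,\ \|\alpha\|_k=\|\beta\|_k=1\big\}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:var}.\end{proof}

\begin{definition}
For a measure $\alpha\ge0$, let
\[
\Gamma_\phi(\alpha)=\|\phi\,k_\alpha\|_\HH^2-\|\phi\,\alpha\|_k^2,
\]
with value $+\infty$ if the function $\phi\,k_\alpha$ is not in $\HH$. The \emph{Sinkhorn seminorm} of $\phi$ is given by
\[
[\phi]_\epsilon^2=\frac2\epsilon\,\sup\{\Gamma_\phi(\alpha):\ \alpha\ge0,\ \|\alpha\|_k=1\}.
\]
\end{definition}

Identity \eqref{eq:gamma} below shows that $\Gamma_\phi$ is nonnegative and unchanged when a constant is added to $\phi$. Our main result says that this seminorm plays the role of the Lipschitz constant.

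\begin{theorem}\label{thm:main}
Under A1, every bounded Borel function $\phi$ satisfies
\begin{equation}\label{eq:limit}
\lim_{\delta\downarrow0}\frac{\omega_\phi(\delta)}{\sqrt\delta}=[\phi]_\epsilon\in[0,\infty].
\end{equation}
If $[\phi]_\epsilon<\infty$, then for all probability measures $\mu,\nu$,
\begin{equation}\label{eq:main}
\Big|\int\phi\,d(\nu-\mu)\Big|\le[\phi]_\epsilon\sqrt{\Se(\mu,\nu)}+\frac{\osc(\phi)}{\epsilon}\,\Se(\mu,\nu).
\end{equation}
In particular, the least $C$ for which $|\int\phi\,d(\nu-\mu)|\le C\sqrt{\Se(\mu,\nu)}$ always holds lies between $[\phi]_\epsilon$ and $[\phi]_\epsilon+\osc(\phi)/\sqrt\epsilon$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For powers below two, this identifies a classical function space.

\begin{corollary}\label{cor:sobolev}
Let $\Z=\R^d$ and $c(x,y)=\|x-y\|^p$ with $0<p<2$. Then $\omega_\phi(\delta)=O(\sqrt\delta)$ if and only if $\phi$ is uniformly locally in the Sobolev space $H^{(d+p)/2}$.
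\end{corollary}
\begin{proof}See Appendix~\ref{app:sobolev}.\end{proof}

\subsection{The Quadratic Cost}

In this subsection $c(x,y)=\|x-y\|^2$, and $\Z\subseteq\R^d$ has nonempty interior. Put $t=\epsilon/2$, let $G$ be a standard Gaussian vector, and write $P_\tau u(z)=\E\,u(z+\sqrt\tau G)$. The supremum over $\alpha$ can now be computed, because multiplication by $\phi$ preserves the factor $k(x,y)$ in inner products.

\begin{lemma}\label{lem:gauss}
For $x\in\Z$, we have $\phi k_x\in\HH$ if and only if $\phi=P_tu$ on $\Z$ for some $u$ with $\E\,u(x+\sqrt tG)^2<\infty$. This $u$ is unique almost everywhere and does not depend on $x$. If the condition holds at both $x$ and $y$, then
\[
\langle\phi k_x,\phi k_y\rangle_\HH=k(x,y)\,\E\big[u(x+\sqrt tG)\,u(y+\sqrt tG)\big].
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:quad}.\end{proof}

\begin{theorem}\label{thm:quad}
The seminorm $[\phi]_\epsilon$ is infinite unless $\phi$ extends to a real-analytic function on $\R^d$. If it does, then
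\begin{equation}\label{eq:series}
[\phi]_\epsilon^2=\sup_{z\in\Z}\ \sum_{n\ge1}\frac{(\epsilon/2)^{n-1}}{n!}\,\|\nabla^n\phi(z)\|^2,
\end{equation}
where $\|\nabla^n\phi\|^2=\sum_{i_1,\dots,i_n}(\partial_{i_1}\cdots\partial_{i_n}\phi)^2$. When this quantity is finite, $\phi=P_tu$ and
\[
[\phi]_\epsilon^2=\frac1t\,\sup_{z\in\Z}\Var u(z+\sqrt tG).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:quad}.\end{proof}

Three consequences on $\Z=\R^d$ illustrate the formula.
\begin{itemize}
\item If $[\phi]_\epsilon$ is finite for one $\epsilon$, it decreases to $\sup\|\nabla\phi\|$ as $\epsilon\downarrow0$. This recovers the Kantorovich--Rubinstein constant.
\item If $\phi=P_tu$ with $0\le u\le1$, then $[\phi]_\epsilon\le1/\sqrt{2\epsilon}$, however irregular $u$ is.
\item Let $\phi(z)=\Phi(\langle w,z\rangle+b)$ be a probit classifier, and put $r=\epsilon\|w\|^2/2$. For $r\le1$, Mehler's formula gives
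\[
\sum_{n\ge1}\frac{r^n}{n!}\Phi^{(n)}(a)^2=\frac1{2\pi}\int_0^r\frac{e^{-a^2/(1+s)}}{\sqrt{1-s^2}}\,ds,
\]
which is largest at $a=0$. Hence $[\phi]_\epsilon^2=\arcsin(r)/(\pi\epsilon)$. For $r>1$ the series diverges at $a=0$. A square-root bound therefore holds exactly when $\|w\|^2\le2/\epsilon$.
\end{itemize}

One might hope that a weaker exponent, such as the $1/4$ in \cite{lyu}, would admit ordinary classifiers. The next result determines what weaker exponents admit.

\begin{theorem}\label{thm:holder}
Let $\Z=\R^d$. There is $\theta>0$ with $\omega_\phi(\delta)=O(\delta^\theta)$ as $\delta\downarrow0$ if and only if $\phi=P_\tau u$ for some $\tau>0$ and some bounded $u$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:holder}.\end{proof}

Such a function extends holomorphically to $\mathbb C^d$. A nonconstant logistic function has poles, and a nonconstant bounded piecewise linear function is not analytic. Neither is controlled by any power of $\Se$, although both are Lipschitz.

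For the Wasserstein distance, the local and global optimal constants coincide. For the Sinkhorn divergence their ratio is unbounded, and the gap can be linear in the divergence.

\begin{theorem}\label{thm:remainder}
Let $\epsilon=2$. There is an absolute constant $C$ with the following property. For every integer $m\ge1$, there are a dimension $d$, a function $\phi:\R^d\to[0,m]$ and finitely supported probability measures $\mu,\nu$ such that
\[
[\phi]_\epsilon\le C,\qquad \Se(\mu,\nu)\le m,\qquad \int\phi\,d(\nu-\mu)\ge m-C.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:remainder}.\end{proof}

\subsection{Bound for Unseen Domain Risk}

We return to a general cost and to the setting of \cite{lyu}. Domain $v$ has an input law $\mu^{(v)}$ on a Euclidean space, with no restriction on its support, and a labeling function $h^{(v)}$ with values in $[0,1]$. The seen domains $s=1,\dots,M$ have convex weights $\lambda^{(s)}$, and the superscript $(u)$ marks the unseen domain. An encoder $f$ produces $z=f(x)\in\Z$. A classifier $g$ and a decoder $\psi$ read $\tilde z$, which is either $z$ or the output of a fixed noisy channel applied to $z$. We assume:
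\begin{itemize}
\item[\textbf{A2:}] The loss $\ell$ takes values in $[0,L]$, is symmetric, obeys the triangle inequality, and is $Q$-Lipschitz in each argument. The function $h^{(u)}$ is $K$-Lipschitz.
\end{itemize}
With $\E_v$ denoting expectation under $x\sim\mu^{(v)}$, define
\begin{gather*}
R^{(v)}=\E_v\,\ell(g(\tilde z),h^{(v)}(x)),\qquad
\mathsf L_r^{(v)}=\E_v\|\psi(\tilde z)-x\|,\\
\sigma^{(u,s)}=\E_s\,\ell(h^{(u)}(x),h^{(s)}(x)),\qquad
\phi(z)=\E\big[\ell\big(g(\tilde z),h^{(u)}(\psi(\tilde z))\big)\,\big|\,z\big].
\end{gather*}
Let $\hat\nu^{(v)}$ be a random probability measure with mean $f_\#\mu^{(v)}$, such as an encoded minibatch of any size. Let $\hat\nu$ be any random probability measure, such as a barycenter computed from the seen minibatches. Put
\[
\mathsf L_{bary}=\sum_s\lambda^{(s)}\,\E\,\Se(\hat\nu^{(s)},\hat\nu),\qquad
\mathsf L_{unseen}=\E\,\Se(\hat\nu^{(u)},\hat\nu).
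\]

\begin{corollary}\label{cor:dg}
Under A1 and A2, if $[\phi]_\epsilon<\infty$, then
\begin{align*}
R^{(u)}\le{}&\sum_s\lambda^{(s)}R^{(s)}
+[\phi]_\epsilon\Big(\sqrt{\mathsf L_{bary}}+\sqrt{\mathsf L_{unseen}}\Big)
+\frac L\epsilon\big(\mathsf L_{bary}+\mathsf L_{unseen}\big)\\
&+QK\Big(\sum_s\lambda^{(s)}\mathsf L_r^{(s)}+\mathsf L_r^{(u)}\Big)
+\sum_s\lambda^{(s)}\sigma^{(u,s)}.
\end{align*}
\end{corollary}
\begin{proof}See Appendix~\ref{app:dg}.\end{proof}

This bound differs from that of \cite{lyu} in three ways.
\begin{itemize}
\item Its alignment term is the expectation of the loss computed in training. It needs neither an exact barycenter nor feature densities.
\item Its leading coefficient is optimal. Take one seen domain, $f=\psi=\mathrm{id}$, $\tilde z=z$, a common labeling function, $\hat\nu^{(v)}=\mu^{(v)}$ and $\hat\nu=\mu^{(u)}$. The reconstruction terms, $\sigma^{(u,s)}$ and $\mathsf L_{unseen}$ vanish. The supremum of $R^{(u)}-R^{(s)}$ subject to $\mathsf L_{bary}\le\delta$ is then exactly $\omega_\phi(\delta)$.
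\item Its restriction on the classifier cannot be omitted. In the same example, take the quadratic cost, $h^{(u)}=0$ and $\ell(a,b)=|a-b|$, so that $\phi=g$. For a nonconstant logistic $g$, no bound $C\,\mathsf L_{bary}^\theta$ on the risk gap holds. Appendix~\ref{app:holder} shows that this remains so for uniformly regular densities in the sense of \cite{pw,lyu}.
\end{itemize}
As in \cite{lyu}, the terms involving the unseen domain cannot be observed during DG training. In domain adaptation, $\mathsf L_{unseen}$ and $\mathsf L_r^{(u)}$ can be estimated from unlabeled target data.

\subsection{Proposed Method}

For the quadratic cost, the analysis suggests one change to the algorithm of \cite{lyu}. Compute the Sinkhorn loss on the clean features, and give the classifier and the decoder
\[
\tilde z=f(x)+\sqrt{\epsilon/2}\;G,
\]
during both training and prediction. Then $[\phi]_\epsilon\le L/\sqrt{2\epsilon}$ for every classifier, decoder and labeling function. Feature noise is mentioned in \cite{lyu} as a source of regularity, and it is the basis of randomized smoothing \cite{cohen}. Theorem~\ref{thm:quad} specifies the variance that matches the training loss.

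\section{CONCLUSION AND FUTURE WORK}

We determined the bounded functions whose means are controlled by the square root of a Sinkhorn divergence, together with the optimal leading constant for each. For the costs $\|x-y\|^p$ with $p<2$ they form a uniformly local Sobolev space. For $p=2$ they are the Gaussian smoothings, at variance $\epsilon/2$, of functions with uniformly bounded Gaussian variance. This settles when the Sinkhorn loss used in barycentric alignment yields a square-root risk bound.

The results are worst-case statements, and we have not tested the proposed modification experimentally. Two mathematical questions remain open. One is the best exponent $\theta$ in Theorem~\ref{thm:holder} as a function of $\tau/\epsilon$. The other is whether, for the quadratic cost on $\R^d$, the factor $\osc(\phi)$ in \eqref{eq:main} can be replaced by an absolute multiple of $\sqrt\epsilon\,[\phi]_\epsilon$.

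\appendix

\section{Proof of Lemma \ref{lem:var}}\label{app:var}

We use the standard solution of the Schr\"odinger system for a continuous symmetric cost on a compact space \cite[Section 2]{llmst}. Optimal couplings exist, and there is a continuous $a>0$ with $a\,k_{a\mu}=1$ on the support of $\mu$ and $\OT(\mu,\mu)=2\epsilon\int\log a\,d\mu$.

For $\pi\in\Pi(\mu,\nu)$, the chain rule gives
\begin{equation}\label{eq:chain}
\KL(\pi\|\gamma_{\alpha,\beta})=\frac1\epsilon\int c\,d\pi+\KL(\pi\|\mu\otimes\nu)+\KL(\mu\|\alpha)+\KL(\nu\|\beta).
\end{equation}
Take $\nu=\mu$ and $\beta=\alpha$ with $\|\alpha\|_k=1$. Then $\gamma_{\alpha,\alpha}$ is a probability measure, so the left side is nonnegative. Minimizing over $\pi$ yields
\[
\KL(\mu\|\alpha)\ge-\OT(\mu,\mu)/(2\epsilon).
\]
Equality holds for $\alpha=a\mu$, which has norm one. Minimizing \eqref{eq:chain} separately over $\pi$, $\alpha$ and $\beta$ proves the lemma. \qed

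\medskip
We record a consequence. Let $\alpha,\beta\ge0$ be nonzero, let $\vartheta$ be their angle for $\langle\cdot,\cdot\rangle_k$, and put $\pi_{\alpha,\beta}=\gamma_{\alpha,\beta}/\langle\alpha,\beta\rangle_k$. For every $\pi\in\Pi(\mu,\nu)$,
\begin{equation}\label{eq:angle}
\frac{\Se(\mu,\nu)}\epsilon\le\KL(\pi\|\pi_{\alpha,\beta})-\log\cos\vartheta,
\qquad \sin\vartheta\le\frac{\|\beta-\alpha\|_k}{\|\alpha\|_k}.
\end{equation}
The first inequality is the lemma applied to the normalized measures. The second holds because $\|\alpha\|_k\sin\vartheta$ is the distance from $\alpha$ to the line through $\beta$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\zeta(x,y)=\phi(y)-\phi(x)$. For signed measures define
\[
A(\eta,\sigma)=\int\zeta\,d\gamma_{\eta,\sigma},\qquad
D(\eta,\sigma)=\int\zeta^2\,d\gamma_{\eta,\sigma},\qquad
B\eta=\phi\,k_\eta-k_{\phi\eta}.
\]
The form $A$ is antisymmetric, $D$ is symmetric, and $A(\eta,\sigma)=\int B\eta\,d\sigma$. We have $B\alpha\in\HH$ if and only if $\phi k_\alpha\in\HH$. In that case
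\begin{align*}
\|B\alpha\|_\HH^2&=\|\phi k_\alpha\|_\HH^2-2\int\phi^2k_\alpha\,d\alpha+\|\phi\alpha\|_k^2,\\
D(\alpha,\alpha)&=2\int\phi^2k_\alpha\,d\alpha-2\|\phi\alpha\|_k^2.
\end{align*}
Adding these gives
\begin{equation}\label{eq:gamma}
\Gamma_\phi(\alpha)=\|B\alpha\|_\HH^2+D(\alpha,\alpha).
\end{equation}
Write $N=\sqrt{\epsilon/2}\,[\phi]_\epsilon$ and $w=\osc(\phi)$. Adding a constant to $\phi$ changes none of $A,B,D$, so we assume $|\phi|\le w/2$.

\paragraph{Upper bound.}
Suppose $N<\infty$. Then $\|B\alpha\|_\HH\le N\|\alpha\|_k$ for all $\alpha\ge0$. Let $(\pi,\alpha,\beta)$ attain the minimum in Lemma~\ref{lem:var}, and put
\[
\gamma=\gamma_{\alpha,\beta},\qquad r=\frac{d\pi}{d\gamma},\qquad
\rho=\frac{\alpha+\beta}2,\qquad \eta=\frac{\beta-\alpha}2.
\]
Note that $|\eta|\le\rho$ and $\|\rho\|_k\le1$. The mass of $\gamma$ is $1-2\|\eta\|_k^2$. Hence $q=\Se(\mu,\nu)/\epsilon$ splits as
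\[
q=q_1+q_2,\qquad q_1=2\|\eta\|_k^2,\qquad q_2=\int(r\log r-r+1)\,d\gamma.
\]
The gap splits correspondingly:
\begin{equation}\label{eq:split}
\int\phi\,d(\nu-\mu)=A(\alpha,\beta)+\int\zeta\,(r-1)\,d\gamma.
\end{equation}

By antisymmetry, the first term satisfies
\begin{equation}\label{eq:first}
|A(\alpha,\beta)|=2|A(\rho,\eta)|\le\sqrt{2q_1}\,\|B\rho\|_\HH.
\end{equation}
For the second term, let $I=\int|\zeta||r-1|\,d\gamma$. We use the elementary inequality
\[
r\log r-r+1\ge\frac{(r-1)^2}{2(1+(r-1)/3)},\qquad r\ge0.
\]
With Cauchy--Schwarz and $|\zeta|\le w$, it gives
\[
I^2\le2q_2\int\zeta^2\Big(1+\frac{r-1}3\Big)d\gamma\le2q_2\Big(D(\alpha,\beta)+\frac w3I\Big).
\]
Therefore
\begin{equation}\label{eq:second}
I\le\sqrt{2q_2D(\alpha,\beta)}+\tfrac23wq_2.
\end{equation}

We next compare $D(\alpha,\beta)=D(\rho,\rho)-D(\eta,\eta)$ with $D(\rho,\rho)$. The operator $B$ is only known to be bounded on nonnegative measures, so we move it away from the small factor:
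\[
D(\eta,\eta)=A(\eta,\phi\eta)-A(\phi\eta,\eta)=-2\int B(\phi\eta)\,d\eta.
\]
Let $\phi\eta=\sigma_+-\sigma_-$ be the Jordan decomposition. Since $k\ge0$ and $\sigma_++\sigma_-\le w\rho/2$,
\[
\|\sigma_+\|_k^2+\|\sigma_-\|_k^2\le\|\sigma_++\sigma_-\|_k^2\le w^2/4.
\]
Thus $\|B(\phi\eta)\|_\HH\le Nw/\sqrt2$ and $|D(\eta,\eta)|\le Nw\sqrt{q_1}$. By \eqref{eq:gamma},
\begin{equation}\label{eq:third}
\|B\rho\|_\HH^2+D(\alpha,\beta)\le N^2+Nw\sqrt{q_1}\le\big(N+\tfrac w2\sqrt{q_1}\big)^2.
\end{equation}
Combining \eqref{eq:split}--\eqref{eq:third} by Cauchy--Schwarz in $\R^2$,
\[
\Big|\int\phi\,d(\nu-\mu)\Big|\le N\sqrt{2q}+w\sqrt{qq_1/2}+\tfrac23wq_2\le N\sqrt{2q}+wq.
\]
The last step uses $\sqrt{qq_1/2}\le q/4+q_1/2$. This is \eqref{eq:main}.

\paragraph{Lower bound.}
Let $\Lambda=\liminf_{\delta\downarrow0}\omega_\phi(\delta)/\sqrt{2\delta/\epsilon}$. We must show $N\le\Lambda$, and may assume $\Lambda<\infty$. Fix $\rho\ge0$ with $\|\rho\|_k=1$ and an arbitrary signed measure $\eta=\eta_+-\eta_-$. Write $D_0=D(\rho,\rho)$. For small $\lambda>0$, set
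\[
\alpha=\rho+\lambda\eta_-,\qquad\beta=\rho+\lambda\eta_+,\qquad
\pi_\lambda\propto e^{\lambda\zeta}\pi_{\alpha,\beta},
\]
and let $\mu_\lambda,\nu_\lambda$ be the marginals of the probability measure $\pi_\lambda$.

Under $\pi_{\alpha,\beta}$, the bounded variable $\zeta$ has mean $\lambda A(\rho,\eta)+O(\lambda^2)$ and variance $D_0+O(\lambda)$. Expanding the exponential tilt gives
\[
\int\phi\,d(\nu_\lambda-\mu_\lambda)=\lambda\big(A(\rho,\eta)+D_0\big)+O(\lambda^2)
\]
and $\KL(\pi_\lambda\|\pi_{\alpha,\beta})=\lambda^2D_0/2+O(\lambda^3)$. Since $\|\alpha\|_k\ge1$, \eqref{eq:angle} yields
\[
\Se(\mu_\lambda,\nu_\lambda)\le\frac{\epsilon\lambda^2}2\big(D_0+\|\eta\|_k^2\big)+O(\lambda^3).
\]
For $R>D_0+\|\eta\|_k^2$, the choice $\lambda=\sqrt{2\delta/(\epsilon R)}$ is therefore admissible in $\omega_\phi(\delta)$ for all small $\delta$. Letting $\delta\downarrow0$ and then decreasing $R$, we obtain
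\begin{equation}\label{eq:test}
\int B\rho\,d\eta+D_0\le\Lambda\sqrt{D_0+\|\eta\|_k^2}.
\end{equation}

Replacing $\eta$ by large positive and negative multiples shows that $|\int B\rho\,d\eta|\le\Lambda\|\eta\|_k$. By the Riesz theorem this functional is represented by an element of $\HH$. Testing on point masses shows that the element is $B\rho$. Now let $k_\eta\to B\rho$ in $\HH$. Then \eqref{eq:gamma} and \eqref{eq:test} give $\Gamma_\phi(\rho)\le\Lambda^2$. Hence $N\le\Lambda$, and \eqref{eq:limit} follows.

For the last assertion of the theorem, use \eqref{eq:main} when $\Se\le\epsilon$ and the trivial bound $w$ otherwise. \qed

\section{Proof of Corollary \ref{cor:sobolev}}\label{app:sobolev}

Put $a=(d+p)/2$. Being uniformly locally in $H^a$ means that $\sup_x\|\phi\,\chi(\cdot-x)\|_{H^a}<\infty$ for one, and hence every, nonzero $\chi\in C_c^\infty$. The Fourier transform of $e^{-\|x\|^p/\epsilon}$ is comparable to $(1+\|\xi\|)^{-d-p}$ \cite{bg}. Thus $\HH=H^a$ with equivalent norms.

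Since $a>d/2$, every function that is uniformly locally in $H^a$ is a bounded pointwise multiplier of $H^a$ \cite{strichartz}. For such $\phi$ we have $\Gamma_\phi(\alpha)\le\|\phi k_\alpha\|_\HH^2\le C\|\alpha\|_k^2$, so $[\phi]_\epsilon<\infty$.

Conversely, if $[\phi]_\epsilon<\infty$, then $\|\phi k_x\|_\HH^2=\Gamma_\phi(\delta_x)+\phi(x)^2$ is bounded in $x$. Choose $\chi$ supported away from the origin. Then $\chi(\cdot-x)/k_x$ is a translate of a fixed $C_c^\infty$ function, and multiplying $\phi k_x$ by it gives the required bound. Theorem~\ref{thm:main} completes the proof. \qed

\section{Proofs of Lemma \ref{lem:gauss} and Theorem \ref{thm:quad}}\label{app:quad}

By rescaling space, we assume here and in Appendix~\ref{app:holder} that $t=1$. Thus $k(x,y)=e^{-\|x-y\|^2/2}$.

\paragraph{Proof of Lemma \ref{lem:gauss}.}
Let $\kappa_x(v)=(2/\pi)^{d/4}e^{-\|v-x\|^2}$. Completing the square gives, whenever either side converges absolutely,
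\begin{equation}\label{eq:mid}
\int\kappa_x(v)\kappa_y(v)F(2v)\,dv=k(x,y)\,\E\,F(x+y+G).
\end{equation}
In particular, $\langle\kappa_x,\kappa_y\rangle_{L^2}=k(x,y)$. If $h\in L^2(\R^d)$ is orthogonal to $\kappa_y$ for every $y\in\Z$, then the analytic function $h*\kappa_0$ vanishes on an open set. It then vanishes everywhere, and the Fourier transform shows $h=0$. Hence $Uh(y)=\langle h,\kappa_y\rangle$ defines a unitary map $U:L^2(\R^d)\to\HH$.

Fix $x$. Every $h\in L^2$ can be written as $h(v)=\kappa_x(v)\,u(2v-x)$. By \eqref{eq:mid},
\[
\|h\|_{L^2}^2=\E\,u(x+G)^2,\qquad Uh=k_x\,P_1u.
\]
This proves the equivalence. For any such $u$, the function $e^{\|y\|^2/2}P_1u(y)=\E[u(G)e^{\langle y,G\rangle}]$ is an everywhere convergent Laplace transform. It is analytic, and its values on an open set determine $u$. This proves uniqueness and independence of $x$. Finally, apply \eqref{eq:mid} to $F(v)=u(v-x)u(v-y)$ to obtain the inner product formula. \qed

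\paragraph{Proof of Theorem \ref{thm:quad}.}
Suppose $\phi k_x\in\HH$. Then $P_1u$ is the unique analytic extension of $\phi$. For the Hermite polynomial $H_{\mathbf a}$ with multi-index $\mathbf a$, we have $\E[u(x+G)H_{\mathbf a}(G)]=\partial^{\mathbf a}\phi(x)$. Lemma~\ref{lem:gauss} and Parseval's identity give
\[
\Gamma_\phi(\delta_x)=\Var u(x+G)=V(x),\qquad V(x):=\sum_{n\ge1}\frac{\|\nabla^n\phi(x)\|^2}{n!}.
\]
Conversely, suppose that $\phi$ is analytic on $\R^d$ and $V(x)<\infty$. The Hermite series with these coefficients defines a function $u$ for which $P_1u$ and $\phi$ have the same Taylor series at $x$. They therefore coincide, and $\phi k_x\in\HH$. Taking $\alpha=\delta_x$ in the definition of $[\phi]_\epsilon$ now proves the first assertion and the inequality $\ge$ in \eqref{eq:series}.

For the reverse inequality, suppose $\sup_\Z V<\infty$. The norms $\|\phi k_x\|_\HH$ are then bounded, so $\phi k_\alpha=\int\phi k_x\,d\alpha(x)$ belongs to $\HH$. For $\alpha\ge0$, Lemma~\ref{lem:gauss} gives
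\[
\Gamma_\phi(\alpha)=\int\Cov\big(u(x+G),u(y+G)\big)\,d\gamma_{\alpha,\alpha}(x,y)\le\|\alpha\|_k^2\,\sup_\Z V.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:holder}}\label{app:holder}

Constants in this appendix may depend on $d$ and $\phi$.

\paragraph{Sufficiency.}
Let $\phi=P_\tau u$ with $u$ bounded. Fix a smooth radial function $\chi_0$ that equals one on the unit ball and is supported in the ball of radius two. For $R\ge1$, define $w_1,w_2$ by their Fourier transforms:
\[
\widehat{w_1}(\xi)=e^{(1-\tau)\|\xi\|^2/2}\chi_0(\xi/R),\qquad
\widehat{w_2}(\xi)=e^{-\tau\|\xi\|^2/2}\big(1-\chi_0(\xi/R)\big).
\]
The inequality $\|w\|_{L^1}\le C\|\widehat w\|_{H^d}$ gives $\|w_1\|_{L^1}\le Ce^{3R^2}$ and $\|w_2\|_{L^1}\le Ce^{-\tau R^2/4}$. We have $\phi=P_1(w_1*u)+w_2*u$, so the first summand is bounded uniformly in $R$. Applying Theorems~\ref{thm:main} and~\ref{thm:quad} to it,
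\[
\omega_\phi(\delta)\le C\big(e^{3R^2}\sqrt\delta+\delta+e^{-\tau R^2/4}\big).
\]
Taking $R^2=\frac1{12}\log(1/\delta)$ gives a positive power of $\delta$.

\paragraph{Necessity.}
Suppose $\omega_\phi(\delta)=O(\delta^\theta)$. Since $\Se(\delta_x,\delta_y)=\|x-y\|^2$, the function $\phi$ is continuous. Fix $\|\xi\|\ge1$ and a phase $a\in\R$, and let $b=1/(2\|\xi\|)$. Take
\[
\alpha=\mathcal N(0,I),\qquad \beta(dy)=\big(1+b\cos(\langle\xi,y\rangle+a)\big)\,\alpha(dy).
\]
Gaussian integration gives $k_\alpha(y)=2^{-d/2}e^{-\|y\|^2/4}$ and
\[
k_{\beta-\alpha}(y)=b\,e^{-\|\xi\|^2/4}\cos(\langle\xi,y\rangle/2+a)\,k_\alpha(y).
\]
Hence $\|\beta-\alpha\|_k^2\le\frac14e^{-\|\xi\|^2/4}\|\alpha\|_k^2$. With $\chi(y)=e^{-3\|y\|^2/4}$, the marginals of $\pi_{\alpha,\beta}$ have densities
\begin{equation}\label{eq:witness}
\begin{aligned}
\mu(y)&=Z^{-1}\chi(y)\big(1+b\,e^{-\|\xi\|^2/4}\cos(\langle\xi,y\rangle/2+a)\big),\\
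\nu(y)&=Z^{-1}\chi(y)\big(1+b\cos(\langle\xi,y\rangle+a)\big),
\end{aligned}
\end{equation}
where the common constant $Z$ lies between $\frac12\int\chi$ and $\frac32\int\chi$.

The angle $\vartheta$ between $\alpha$ and $\beta$ satisfies $-2\log\cos\vartheta\le\frac12e^{-\|\xi\|^2/4}$. Restrict $\alpha,\beta$ to a large ball and apply \eqref{eq:angle} with $\pi=\pi_{\alpha,\beta}$. As the ball grows, the angle converges and the marginals converge in total variation. Therefore
\[
\Big|\int\phi\,d(\nu-\mu)\Big|\le\omega_\phi\big(e^{-\|\xi\|^2/4}\big).
\]
The same argument applies to every translate of $\phi$. Using two phases, we find $0<\tau_0<1/4$ such that
\begin{equation}\label{eq:gabor}
F(x,\xi):=\int\phi(x+y)\chi(y)e^{-i\langle\xi,y\rangle}dy
\quad\text{satisfies}\quad |F(x,\xi)|\le Ce^{-\tau_0\|\xi\|^2}
\end{equation}
for all $x$ and $\xi$. Fourier inversion recovers $\phi(z)\chi(z-x)$. Multiplying by $\chi(z-x)$ and integrating in $x$ gives
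\[
\phi(z)=c_d\iint F(x,\xi)\,\chi(z-x)e^{i\langle\xi,z-x\rangle}\,d\xi\,dx.
\]

Fix $0<\tau<\tau_0$. The Fourier transform of $\chi(y)e^{i\langle\xi,y\rangle}$ at frequency $v$ is a constant times $e^{-\|v-\xi\|^2/3}$. After multiplication by $e^{\tau\|v\|^2/2}$, this is a Gaussian whose width does not depend on $\xi$ and whose height is at most $e^{\tau\|\xi\|^2}$. Thus $\chi e^{i\langle\xi,\cdot\rangle}=P_\tau w_\xi$ with $\|w_\xi\|_{L^1}\le Ce^{\tau\|\xi\|^2}$. By \eqref{eq:gabor}, the function
\[
u(z)=c_d\,\mathrm{Re}\iint F(x,\xi)\,w_\xi(z-x)\,d\xi\,dx
\]
is bounded. Fubini's theorem gives $P_\tau u=\phi$. \qed

\paragraph{Regular densities.}
The densities in \eqref{eq:witness} have uniformly bounded second moments and satisfy $\|\nabla\log p(y)\|\le\frac32\|y\|+1$. They are therefore uniformly regular in the sense of \cite{pw,lyu}. The proof of \eqref{eq:angle} uses only \eqref{eq:chain} and nonnegativity of relative entropy, so it applies to them without truncation. A power-law bound for these pairs alone would give \eqref{eq:gabor} at $x=0$. For continuous $\phi$, this makes $\phi\chi$, and hence $\phi$, entire. A nonconstant logistic function therefore fails such a bound even on these pairs.

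\section{Proof of Theorem \ref{thm:remainder}}\label{app:remainder}

We identify $\R^d$ with the $n\times n$ matrices, fix $m$, and let $n$ be large. The function $\phi$ will estimate the number of dyadic scales over which the moments of the squared singular values stay large. Define
\[
p_l(x)=n^{-l}\operatorname{tr}\big((xx^\top)^l\big)=\sum_ia_i^l,
\]
where the $a_i\ge0$ are the eigenvalues of $xx^\top/n$. Let $T_l$ be the polynomial with $P_1T_l=p_l$.

\paragraph{Step 1: Gaussian limit.}
We claim that for every sequence $x_n$ with $p_1(x_n)\le2m$,
\begin{equation}\label{eq:clt}
\big(T_l(x_n+G)-p_l(x_n)\big)_{1\le l<2^m}\ \Longrightarrow\ \mathcal N\big(0,\operatorname{diag}(2l)\big).
\end{equation}

The Hermite component of degree $i$ in $T_l(x+G)$ has squared norm $\|\nabla^ip_l(x)\|^2/i!$. For $0<i<2l$, this derivative is a sum of boundedly many terms, each obtained by deleting $i$ factors from a cyclic product of $2l$ factors. Up to a permutation of indices, each term is $n^{-l}$ times a tensor product of $i$ matrices, one for each remaining arc. An empty arc gives the identity, whose Frobenius norm is $\sqrt n$. An arc with $j\ge1$ factors has Frobenius norm at most $(2mn)^{j/2}$. The arcs contain $2l-i$ factors in total, and at most $i-1$ arcs are empty. Each term therefore has norm $O_m(n^{-1/2})$.

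The component of degree $2l$ does not depend on $x$ and equals $T_l(G)$. It is the Wick-ordered trace, which we view as a cycle with $2l$ vertices, alternately row and column indices, whose edges are the matrix entries. By Wick's formula, a mixed moment of these variables is a sum over pairings of edges from different cycles. If the cycles have $2J$ vertices in total, a pairing contributes $n^{F-J}$, where $F$ is the number of vertex classes after identification.

Every class has at least two vertices, so $F\le J$. Equality forces the two edges at each vertex to be paired with the two edges at a single other vertex. The cycles must then be matched in pairs, by isomorphisms that preserve rows and columns. Two cycles of length $2l$ admit $2l$ such isomorphisms. The limiting moments are therefore those of the Gaussian vector in \eqref{eq:clt}, which proves the claim.

\paragraph{Step 2: Shape of the means.}
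For $0\le j<m$, set
\[
Y_j=2^{-j}\sum_{2^j\le l<2^{j+1}}T_l,\qquad b_j(x)=P_1Y_j(x).
\]
By \eqref{eq:clt}, the variables $Y_j(x_n+G)-b_j(x_n)$ converge to independent centered Gaussians with variances in $(0,4]$.

Let $l_*$ be the first $l$ with $p_l(x)<1/2$, or infinity if there is none. Put $j_*=\min\{m,\lfloor\log_2l_*\rfloor\}$. If $l_*$ is finite, then all $a_i<1$, and $p_l\le p_{l_*}^2<1/4$ for $l\ge2l_*$. Consequently, for every $x$,
\begin{equation}\label{eq:shape}
b_j\ge\tfrac12\quad(j<j_*),\qquad b_j\le\tfrac14\quad(j\ge j_*+2).
\end{equation}

\paragraph{Step 3: The test function.}
Let $\hat\jmath$ be the smallest maximizer of $\sum_{j<i}(Y_j-3/8)$ over $i\in\{0,\dots,m\}$. Define
\[
u=\max\{\hat\jmath,\min(Y_0,m)\}\in[0,m],\qquad \phi=P_1u,\qquad
\bar u(x)=\max\{j_*,\min(b_0,m)\}.
\]
We claim that, for an absolute constant $C_0$ and all large $n$,
\begin{equation}\label{eq:mse}
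\sup_x\ \E\big(u(x+G)-\bar u(x)\big)^2\le C_0.
\end{equation}

First suppose that the $Y_j$ are independent Gaussians with variances at most four and means satisfying \eqref{eq:shape}. For $r\ge1$, each of the events $\hat\jmath=j_*-r$ and $\hat\jmath=j_*+2+r$ requires a sum of $r$ of them to deviate from its mean by at least $r/8$ in a given direction. Each has probability at most $e^{-r/512}$. Since $|u-\bar u|\le|\hat\jmath-j_*|+|Y_0-b_0|$, the mean square of $u-\bar u$ is bounded by an absolute constant.

Now take any sequence $x_n$ with $p_1(x_n)\le2m$. Along a subsequence, $j_*$ is constant and the bounded means $b_j$ converge. The variable $u$ is a bounded and almost everywhere continuous function of $(Y_j)$. Step 1 therefore transfers the Gaussian bound to this subsequence. As the sequence was arbitrary, \eqref{eq:mse} holds uniformly on $\{p_1\le2m\}$ for large $n$.

If $p_1(x)>2m$, then $\bar u(x)=m$. The variable $Y_0(x+G)=(\|x+G\|^2-n^2)/n$ has mean $p_1(x)$ and variance $2+4p_1(x)/n$. Chebyshev's inequality gives
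\[
\E(m-u)^2\le m^2\,\mathbb P(Y_0<m)\le2+8m/n.
\]
This proves \eqref{eq:mse}. It follows that $|\phi-\bar u|\le\sqrt{C_0}$, and Theorem~\ref{thm:quad} gives $[\phi]_\epsilon\le\sqrt{C_0}$.

\paragraph{Step 4: The distributions.}
Let $\mu=\delta_0$ and $\lambda=1-2^{-m-1}$. Let $\nu$ be the law of $\sqrt{\lambda/n}\,vw^\top$, where $v,w$ are independent and uniform on $\{\pm1\}^n$. We have $\bar u(0)=0$. On the support of $\nu$, $p_l=\lambda^l\ge1/2$ for $l\le2^m$, so $\bar u=m$. Hence $\int\phi\,d(\nu-\mu)\ge m-2\sqrt{C_0}$.

Apply \eqref{eq:angle} with $\alpha=\delta_0$, $\beta=\nu/k_0$ and $\pi=\delta_0\otimes\nu$. With independent copies $v',w'$, it gives
\[
\Se(\mu,\nu)\le\log\E\,e^{\lambda\langle v,v'\rangle\langle w,w'\rangle/n}
\le\log\E\,e^{\lambda^2\langle v,v'\rangle^2/(2n)}
\le\tfrac12\log\frac1{1-\lambda^2}\le m.
\]
The second inequality uses $\cosh s\le e^{s^2/2}$. The third uses it again, after writing $e^{s^2/2}=\E\,e^{sG_1}$. \qed

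\section{Proof of Corollary \ref{cor:dg}}\label{app:dg}

The first step is the reconstruction argument of \cite{lyu}. By A2, replacing $h^{(u)}(x)$ with $h^{(u)}(\psi(\tilde z))$ changes the loss by at most $QK\|\psi(\tilde z)-x\|$. Together with the triangle inequality, this gives
\[
R^{(u)}\le\int\phi\,df_\#\mu^{(u)}+QK\,\mathsf L_r^{(u)},\qquad
\int\phi\,df_\#\mu^{(s)}\le R^{(s)}+\sigma^{(u,s)}+QK\,\mathsf L_r^{(s)}.
\]
Since $\hat\nu^{(v)}$ has mean $f_\#\mu^{(v)}$,
\[
\int\phi\,d\big(f_\#\mu^{(u)}-f_\#\mu^{(s)}\big)
=\E\int\phi\,d(\hat\nu^{(u)}-\hat\nu)+\E\int\phi\,d(\hat\nu-\hat\nu^{(s)}).
\]
Apply \eqref{eq:main} to each realization of the two integrals, using $\osc(\phi)\le L$. Averaging with weights $\lambda^{(s)}$ and applying Jensen's inequality to the square roots gives the result. \qed

\end{document}
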